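# Positive Definite Orlicz-Sobolev Kernels for Measures on a Graph: $L^p$, $L\log L$, and a Critical Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlicz-Sobolev transport (OST) compares unbalanced measures on a graph through an $N$-function $\Phi$. It enters kernel methods as $\exp(-\bar t\,\mathcal{OS}_\Phi)$, with a diagonal correction when the Gram matrix is indefinite. We ask which Orlicz geometries make this kernel positive definite. The answer depends on the graph only through its total length, which must not exceed a *critical length* $L^*(\Phi)$. We prove that $L^*(\Phi)=\infty$ exactly for $\Phi(t)=ct^p$ with $1<p\le2$, and that $L^*(\Phi)>0$ forces $\Phi$ to be asymptotic either to such a power or to $c\,t\log t$. All of these growth rates occur: we construct a two-parameter family of non-power $N$-functions, some of growth $t\log t$, whose critical length is exactly $1$. For example, the kernel of $(1+t)^p-1-pt$, with $1<p<2$, is positive definite if and only if the graph has total length at most $1$. Consequently, the Orlicz spaces on $[0,1]$ that admit an Orlicz norm embedding isometrically into $L^1$ are precisely $L^p$ for $1<p\le2$ and $L\log L$.

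## 1 Introduction

Sobolev transport (ST) [10] and unbalanced Sobolev transport (UST) [11] have two properties that suit kernel methods. They are fast to compute, and for orders $1\le p\le2$ they are negative definite. Generalized Sobolev transport (GST) [12] and Orlicz-Sobolev transport (OST) [13] replace the $L^p$ structure by an Orlicz structure and remain fast. The status of the second property is less clear. Le, Nguyen, Hino and Fukumizu [13] train support vector machines with OST for $\Phi_1(t)=e^t-t-1$ and $\Phi_2(t)=e^{t^2}-1$, and they shift the diagonal of any indefinite Gram matrix.

This raises a question: *is indefiniteness the price of leaving the $L^p$ scale?* The isomorphic theory of Banach spaces suggests a great deal of freedom, since every $2$-concave Orlicz space embeds into $L^1$ with bounded distortion [5, 15]. A positive definite OST kernel, however, requires an isometric embedding. We show that almost all of the freedom disappears, and that exactly one space outside the $L^p$ scale remains.

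**Contribution.** There are two main results.

- **Rigidity (Theorem 3.3).** If OST is negative definite on even one graph, then $\Phi(t)\sim ct^p$ with $1<p\le2$, or $\Phi(t)\sim c\,t\log t$. If it is negative definite on every graph, then $\Phi$ is a power. We assume no smoothness of $\Phi$.
- **Existence, with a sharp threshold (Theorem 4.1).** For growth $t^p$ with $1<p<2$, and for growth $t\log t$, we give explicit non-power $N$-functions whose OST is negative definite exactly up to total length $1$. After rescaling, they give positive definite kernels on any prescribed graph.

**Organization.** §2 fixes notation. §3 defines the critical length and states the rigidity theorem, and §4 gives the construction. §5 derives consequences, §6 compares with earlier work, and §7 concludes. All proofs are in Appendix A.

## 2 Preliminaries

This section recalls the setting of [13] and the classical facts that we use.

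**Graph.** Let $\mathbb G$ be a finite connected graph with positive edge lengths, viewed as the union of its edges. Let $z_0$ be a root with a unique shortest path to each node. Finitely many interior points of edges may have two shortest paths from $z_0$; for each of them we fix one. Write $[z_0,y]$ for the path to $y$, and put $\Lambda(x)=\{y:x\in[z_0,y]\}$.

Let $\mathcal P(\mathbb G)$ be the set of finite nonnegative Borel measures. Let $\omega$ be a finite, nonzero, nonatomic measure on $\mathbb G$. We call $\omega(\mathbb G)$ the *total length*, since the length measure is the main example.

**Orlicz norm.** An $N$-function is a strictly increasing convex function $\Phi:[0,\infty)\to[0,\infty)$ such that $\Phi(t)/t$ tends to $0$ at $0$ and to $\infty$ at $\infty$. Its Orlicz norm, and the discrete version with weights $w\in(0,\infty)^n$, are

$$\|f\|_\Phi=\inf_{k>0}\frac1k\Big(1+\int\Phi(k|f|)\,d\omega\Big),\qquad \|x\|_{\Phi,w}=\inf_{k>0}\frac1k\Big(1+\sum_{i=1}^n w_i\Phi(k|x_i|)\Big).$$

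**Orlicz-Sobolev transport.** Put $h_\mu(x)=\mu(\Lambda(x))$. We consider the symmetric case of OST, in which the two weight functions of [13] agree at $z_0$. By [13, Theorem 4.2],

$$\mathcal{OS}_\Phi(\mu,\nu)=\Theta\,|\mu(\mathbb G)-\nu(\mathbb G)|+b\,\|h_\mu-h_\nu\|_\Phi, \tag{1}$$

with constants $\Theta\ge0$ and $b>0$. For probability measures and $b=1$, this is GST.

**Definite kernels.** A symmetric kernel $d$ is *negative definite* if $\sum_{i,j}c_ic_jd(x_i,x_j)\le0$ whenever $\sum_i c_i=0$. A symmetric kernel is *positive definite* if all its Gram matrices are positive semidefinite. For a function $f$ on a vector space, these terms refer to the kernel $f(x-y)$. We use the following facts.

- **(F1)** [2, Chapter 3] A kernel $d$ is negative definite if and only if $e^{-td}$ is positive definite for all $t>0$. Positive definiteness is preserved by products, nonnegative mixtures and pointwise limits. A constant minus a positive definite kernel is negative definite. The function $e^{-c|x|^\beta}$ is positive definite on $\mathbb R$ for $c\geq 0$ and $0<\beta\le2$.
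- **(F2)** [6] A norm is negative definite if and only if the space embeds linearly and isometrically into an $L^1$ space. On $\mathbb R^n$, this means $\|x\|=\int|\langle\xi,x\rangle|\,\sigma(d\xi)$ for a finite measure $\sigma$ on the sphere. The $L^p$ norms with $1\le p\le2$ are negative definite.
- **(F3)** (Karamata, [4, Theorem 1.7.1]) Let $U$ be nondecreasing and right-continuous, with $U(0)=0$. Suppose $\int e^{-v/T}dU(v)\sim T^\beta l(T)$ as $T\to\infty$, where $\beta\ge0$ and $l$ is slowly varying. Then $U(T)\sim T^\beta l(T)/\Gamma(1+\beta)$.
- **(F4)** (Pringsheim, [8, Theorem IV.6]) A power series with nonnegative coefficients and finite radius of convergence $R$ is singular at $R$.

## 3 The Critical Length

In this section we reduce the question to one number attached to $\Phi$, and then restrict the functions for which that number is positive.

**Definition 3.1 (Critical length).** $L^*(\Phi)\in[0,\infty]$ is the supremum of all $L\ge0$ such that $\|\cdot\|_{\Phi,w}$ is negative definite for every $n$ and every $w\in(0,\infty)^n$ with $\sum_iw_i\le L$.

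Since $\|\cdot\|_{c\Phi,w}=\|\cdot\|_{\Phi,cw}$, we have $L^*(c\Phi)=L^*(\Phi)/c$.

**Proposition 3.2 (Only the total length matters).** *The following are equivalent.*

1. $\omega(\mathbb G)\le L^*(\Phi)$.
2. *$\mathcal{OS}_\Phi$ is negative definite on $\mathcal P(\mathbb G)$.*
3. *For some $\bar t>0$, the kernel $\exp(-\bar t\,\mathcal{OS}_\Phi)$ is positive definite on the finitely supported measures.*
4. *GST is negative definite on the finitely supported probability measures.*

See §A.1 for the proof. In particular, tuning the bandwidth cannot make the OST kernel positive definite.

**Theorem 3.3 (Rigidity).** *Let $\Phi$ be any $N$-function.*

*(i) If $L^*(\Phi)>0$, then there is $c>0$ such that, as $t\to\infty$,*

$$\Phi(t)\sim c\,t^p\ \text{ for some }p\in(1,2],\qquad\text{or}\qquad\Phi(t)\sim c\,t\log t.$$

*(ii) $L^*(\Phi)=\infty$ if and only if $\Phi(t)=ct^p$ for some $c>0$ and $p\in(1,2]$.*

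See §A.2 and §A.3 for the proof. Evaluating a negative definite norm at random Gaussian arguments produces a bivariate power series with nonnegative coefficients. Because the Orlicz norm is a *univariate* minimum, the gradient of this series is constant along straight lines. A Cauchy–Schwarz inequality then limits how fast these lines can turn.

**Remark 3.4 (Excluded functions).** The functions $\Phi_1$ and $\Phi_2$ fail on every graph, as already follows from the cotype $2$ property of $L^1$. The new restrictions concern subquadratic growth. For instance, the growth rates $t^{3/2}\log t$, $t^{3/2}/\log\log t$, $t\log^2t$ and $t\sqrt{\log t}$ are all excluded.

## 4 Non-Power Functions with Positive Definite Kernels

We now show that the critical length can be positive and finite. For $1<a<2$ and $1/a\le q\le1$, define $\Phi_{a,q}$ by $\Phi_{a,q}(0)=\Phi_{a,q}'(0)=0$ and

$$\Phi_{a,q}''(t)=a(a-1)q\;t^{2q-2}(1+t^q)^{a-2}. \tag{2}$$

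Put $p=aq\in[1,2)$. The right side of (2) is integrable at $0$, because $q>1/2$. At infinity it is asymptotic to a multiple of $t^{p-2}$. Hence $\Phi_{a,q}$ is an $N$-function, of growth $t^p$ if $p>1$ and of growth $t\log t$ if $p=1$. Two elementary cases are

$$\Phi_{p,1}(t)=(1+t)^p-1-pt,\qquad \Phi_{3/2,\,2/3}(t)=\frac32\int_0^t\operatorname{arsinh}(u^{1/3})\,du\ \sim\ \frac12\,t\log t .$$

**Theorem 4.1 (Sharp threshold).** *For all $1<a<2$ and $1/a\le q\le1$, we have $L^*(\Phi_{a,q})=1$. Thus the OST kernel of $\Phi_{a,q}$ is positive definite if and only if $\omega(\mathbb G)\le1$.*

See §A.4 for the lower bound and §A.5 for the upper bound.

**Computation.** On a given graph, the $N$-function $\Phi_{a,q}/\omega(\mathbb G)$ gives a positive definite kernel at every bandwidth. It is evaluated by the same univariate minimization as any other OST, and it needs no diagonal correction.

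**Remark 4.2 (Measures on nodes).** For measures supported on nodes, only the edges of the shortest-path tree contribute to (1). It then suffices to divide $\Phi_{a,q}$ by the length of that tree. Our negative statements use finitely many support points on edges, that is, nodes of a subdivision. They make no claim about a prescribed node set or dataset.

## 5 Theoretical Consequences

Together, the two theorems determine which Orlicz spaces can occur.

**Corollary 5.1 (Classification).** *Fix $\mathbb G$ and $\omega$. As $\Phi$ ranges over the $N$-functions with negative definite OST, the sets $L_\Phi(\mathbb G,\omega)$ are exactly*

$$L^p\quad(1<p\le2)\qquad\text{and}\qquad L\log L.$$

*The same list describes the spaces $L_\Phi[0,1]$ whose Orlicz norm embeds isometrically into $L^1$.*

Admissible growth is not sufficient by itself. In fact, the usual generator of $L\log L$ fails on every graph.

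**Proposition 5.2 (The standard $L\log L$ function).** *For $\Phi(t)=(1+t)\log(1+t)-t$, we have $L^*(\Phi)=0$.*

**Connection with Orlicz-Wasserstein.** The construction also applies to the Orlicz-Wasserstein distance $W_H(\mu,\nu)$. This is the infimum of those $s>0$ for which some coupling $\pi$ of $\mu,\nu$ satisfies $\int H(d_{\mathbb G}/s)\,d\pi\le1$, where $d_{\mathbb G}$ is the graph metric.

**Proposition 5.3 (Orlicz-Wasserstein on a path).** *Let $1<p<2$ and $H(t)=1+((p-1)t-1)(1+t)^{p-1}$. Then $H$ is an $N$-function, and $W_H$ is negative definite on the probability measures on a path of any length.*

These three statements are proved in §A.6.

## 6 Related Works and Discussions

**Sobolev-type transport [10–13].** Negative definiteness of ST and UST for $1\le p\le2$ is proved in [10, 11]. This corresponds to the "if" part of Theorem 3.3(ii). Formula (1) is due to [12, 13]. We know of no earlier non-power $N$-function for which GST or OST is negative definite.

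**Isomorphic embeddings.** Bretagnolle and Dacunha-Castelle [5] characterized the Orlicz spaces isomorphic to subspaces of $L^1$ by $2$-concavity, up to equivalence. Schütt [15] gave a combinatorial construction. The function $t\Phi'-\Phi$, which is central below, also appears in the embeddings of [1]. These results lose a constant factor, so they do not decide positive definiteness. Corollary 5.1 is their isometric counterpart on $[0,1]$.

**Isometric embeddings.** The link with negative definiteness is due to Bretagnolle, Dacunha-Castelle and Krivine [6]. The use of exchangeability to study symmetric subspaces of $L^1$ goes back to [6, 7], and it motivates the averaging in §A.2. Koldobsky [9] ruled out isometric embeddings of Luxemburg norms when $\Phi$ is $C^2$ and $\Phi'(0)=\Phi''(0)=0$. His obstruction is three-dimensional and concerns the behavior at zero. Ours concerns the behavior at infinity, and it applies to $2$-concave functions as well.

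**First passage.** Lemma A.3 is a kernel version of a classical fact: the inverse of the Laplace exponent of a spectrally one-sided Lévy process is a Bernstein function [3, Chapter VII]. We give a direct proof. One-dimensional Orlicz-Wasserstein distances, as in Proposition 5.3, are the building blocks of the sliced distance in [14].

## 7 Conclusion

Powers are the only $N$-functions whose OST kernel is positive definite on all graphs. Each individual graph admits non-power functions too, and they add exactly one space, $L\log L$, to the $L^p$ scale. Our classification concerns growth rates and spaces. We have not determined $L^*(\Phi)$ for every function of admissible growth, and Proposition 5.2 shows that it depends on more than the leading term.

## References

1. D. Alonso-Gutiérrez, S. Christensen, M. Passenbrunner, J. Prochno. On the distribution of random variables corresponding to Musielak-Orlicz norms. arXiv:1305.1442.
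2. C. Berg, J. P. R. Christensen, P. Ressel. *Harmonic Analysis on Semigroups.* Springer, 1984.
3. J. Bertoin. *Lévy Processes.* Cambridge University Press, 1996.
4. N. H. Bingham, C. M. Goldie, J. L. Teugels. *Regular Variation.* Cambridge University Press, 1987.
5. J. Bretagnolle, D. Dacunha-Castelle. Application de l'étude de certaines formes linéaires aléatoires au plongement d'espaces de Banach dans des espaces $L^p$. *Ann. Sci. École Norm. Sup.* 2:437–480, 1969.
6. J. Bretagnolle, D. Dacunha-Castelle, J.-L. Krivine. Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré B* 2:231–259, 1966.
7. D. Dacunha-Castelle. Variables aléatoires échangeables et espaces d'Orlicz. *Séminaire Maurey–Schwartz*, 1974–75.
8. P. Flajolet, R. Sedgewick. *Analytic Combinatorics.* Cambridge University Press, 2009.
9. A. Koldobsky. Second derivative test for isometric embeddings in $L_p$. arXiv:math/9702211.
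10. T. Le, T. Nguyen, D. Phung, V. A. Nguyen. Sobolev transport: A scalable metric for probability measures with graph metrics. *AISTATS*, 2022.
11. T. Le, T. Nguyen, K. Fukumizu. Scalable unbalanced Sobolev transport for measures on a graph. *AISTATS*, 2023.
12. T. Le, T. Nguyen, K. Fukumizu. Generalized Sobolev transport for probability measures on a graph. *ICML*, 2024.
13. T. Le, T. Nguyen, H. Hino, K. Fukumizu. An efficient Orlicz-Sobolev approach for transporting unbalanced measures on a graph. *NeurIPS*, 2025.
14. B. T. Tran, K. Nguyen. Sliced Orlicz-Wasserstein. arXiv:2609.32847.
15. C. Schütt. On the embedding of 2-concave Orlicz spaces into $L^1$. arXiv:math/9402204.

## A Detailed Proofs

We use one elementary fact twice.

**(C)** Suppose convex functions on $(0,\infty)$ converge on a dense set to a finite convex function that tends to $\infty$ at both ends. Then their infima converge to its infimum.

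Indeed, the convergence is locally uniform, and the minimizers eventually lie in a fixed compact interval.

### A.1 Proof for Proposition 3.2

For $0<c<1$ we have $c\|x\|_{\Phi,w}\le\|x\|_{\Phi,cw}\le\|x\|_{\Phi,w}$. Hence the supremum in Definition 3.1 is attained when it is finite.

Assume statement 1. Finitely many bounded functions $h_{\mu_j}$ can be approximated uniformly, and hence in Orlicz norm, by simple functions on a common partition. On such functions the norm is $\|\cdot\|_{\Phi,w}$ with $\sum w_i=\omega(\mathbb G)$. So the second term of (1) is negative definite. The first term is too, which gives statement 2. Statement 2 implies 3 by (F1), and 4 by restriction.

Now assume 3 or 4, and let $\sum w_i<\omega(\mathbb G)$. After removing finitely many points, $\mathbb G$ is a finite union of open arcs within edges, along which the distance from $z_0$ increases. If $u$ precedes $v$ on such an arc, then $h_{\delta_v}-h_{\delta_u}=\mathbf 1_{(u,v]}$.

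Since $\omega$ is nonatomic, there are disjoint finite unions $B_i$ of such subarcs with $\omega(B_i)=w_i$. We thus obtain finitely supported signed measures $\eta_i$ of total mass zero with $h_{\eta_i}=\mathbf 1_{B_i}$. Given $x^1,\dots,x^m\in\mathbb R^n$, put

$$\mu_j=K\sum_i|\eta_i|+\sum_ix^j_i\eta_i.$$

For large $K$ these measures are nonnegative, have equal mass, and satisfy $\mathcal{OS}_\Phi(\mu_j,\mu_l)=b\|x^j-x^l\|_{\Phi,w}$.

Under 3, it follows that $e^{-t\|x\|_{\Phi,w}}$ is positive definite for one $t>0$, and by homogeneity for all $t>0$. Under 4, we divide the $\mu_j$ by their common mass. In both cases $\|\cdot\|_{\Phi,w}$ is negative definite, which gives statement 1. ∎

### A.2 Gaussian averaging

Throughout §A.2 and §A.3, let $L$ be finite with $0<L\le L^*(\Phi)$. Write $\|\cdot\|_n$ for the norm with weights $(L/n,\dots,L/n)$, and let $\sigma_n$ represent it as in (F2).

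**Lemma A.1.** *$\Phi(t)=O(t^2)$ as $t\to\infty$.*

*Proof.* Every sign vector has norm at most $1+L\Phi(1)$. Averaging over signs and applying Khintchine's inequality gives

$$1+L\Phi(1)\ge c\int|\xi|_2\,d\sigma_n\ge\frac c{\sqrt n}\sum_i\int|\xi_i|\,d\sigma_n=c\sqrt n\,\|e_1\|_n .$$

Also $\|e_1\|_n\ge1/\Phi^{-1}(n/L)$, as one sees by treating $k$ below and above $\Phi^{-1}(n/L)$ separately. So $\Phi(c'\sqrt n)\le n/L$ for all $n$, with $c'>0$. ∎

Let $Z$ be a standard normal variable, and define

$$\tilde\Phi(k)=\mathbb E\,\Phi(k|Z|),\qquad \tilde H(k)=k\tilde\Phi'(k)-\tilde\Phi(k).$$

With $\Phi'$ the right derivative, we have $\Phi(t)=\int(t-u)_+\,d\Phi'(u)$. Therefore

$$\tilde\Phi'(k)=\sqrt{2/\pi}\int_0^\infty e^{-u^2/(2k^2)}\,d\Phi'(u). \tag{3}$$

So $\tilde\Phi$ is an $N$-function, it is real analytic on $(0,\infty)$, and $\tilde H'=k\tilde\Phi''>0$. Moreover $\tilde H(0+)=0$ and

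$$\frac{\tilde\Phi(k)}k=\int_0^k\frac{\tilde H(u)}{u^2}\,du. \tag{4}$$

The left side of (4) is unbounded, so $\tilde H(\infty)=\infty$.

Fix $1=y_0>y_1>y_2\ge0$. For $i=1,2$, put

$$m_i(k)=\frac{\tilde\Phi(ky_{i-1})-\tilde\Phi(ky_i)}k,\qquad \ell_i(k)=\tilde H(ky_{i-1})-\tilde H(ky_i)=k^2m_i'(k).$$

For $z$ in the triangle $T=\{0\le z_2\le z_1<1\}$, consider the equation

$$\tilde H(k)-z_1\ell_1(k)-z_2\ell_2(k)=1/L. \tag{5}$$

Its left side equals $(1-z_1)\tilde H(k)+(z_1-z_2)\tilde H(ky_1)+z_2\tilde H(ky_2)$, which increases from $0$ to $\infty$ with positive derivative. Hence (5) has a unique solution $k(z)$. By the implicit function theorem, this solution extends analytically to a neighborhood of each point of $T$.

**Lemma A.2.** *There is a power series $P(z)=\sum c_{ij}z_1^iz_2^j$, with $c_{ij}\ge0$ and $\sum c_{ij}<\infty$, such that for $i=1,2$,*

$$\partial_iP(z)=m_i(k(z))$$

*in a neighborhood of each point of $T$.*

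*Proof.* Fix $z\in T$. Let $Y_1,Y_2,\dots$ take the values $y_0,y_1,y_2$ with probabilities $1-z_1$, $z_1-z_2$, $z_2$. Let $Z_1,Z_2,\dots$ be standard normal, with all variables independent. Put

$$X_n=\frac1L\|(Y_jZ_j)_{j\le n}\|_n=\inf_{s>0}\Big[\frac sL+\frac1n\sum_{j\le n}s\,\Phi\Big(\frac{|Y_jZ_j|}s\Big)\Big],\qquad F_n(z)=\mathbb EX_n.$$

The bracket is convex in $s$. By the strong law of large numbers and (C), $X_n$ converges almost surely to

$$F(z)=\inf_{k>0}\Big[\frac1{Lk}+\frac{\tilde\Phi(k)}k-z_1m_1(k)-z_2m_2(k)\Big].$$

Taking $s=1$ bounds $X_n$ by an average of i.i.d. integrable variables. So $(X_n)$ is uniformly integrable, and $F_n(z)\to F(z)$.

Let $E_i(u)=e^{-y_i^2u^2/2}$, so that $0<E_0\le E_1\le E_2\le1$. From (F2) and $|t|=\frac2\pi\int_0^\infty(1-\cos ut)\,u^{-2}du$, we get

$$F_n(z)=\frac2\pi\iint\Big(1-\prod_{j=1}^n\big[E_0+z_1(E_1-E_0)+z_2(E_2-E_1)\big](u\xi_j)\Big)\frac{du}{u^2}\,\sigma_n(d\xi).$$

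Thus $F_n(0)-F_n(z)$ is a polynomial with nonnegative coefficients. The product is at most $1$ at $z=(1,1)$, so these coefficients sum to at most $F_n(0)\le1/L+\tilde\Phi(1)$.

Pass to a subsequence along which every coefficient converges. The limits $c_{ij}$ are nonnegative and summable, and dominated convergence gives $F(0)-F(z)=P(z)$ on $T$.

The infimum defining $F$ is attained at $k(z)$. Hence $\partial_iP=m_i(k(z))$ in the interior of $T$. Both sides are analytic near each point of $T$, so the identity extends to such neighborhoods. ∎

### A.3 Proof for Theorem 3.3

**Step 1: a differential inequality.** Fix $y\in(0,1)$ and take $y_1=y$, $y_2=0$. Put $r(k)=\tilde H(ky)/\tilde H(k)\in(0,1)$. Equation (5) becomes

$$(1-r(k))\,z_1+r(k)\,z_2=1-\frac1{L\tilde H(k)}. \tag{6}$$

The series $M=(\partial_1+\partial_2)P$ has nonnegative coefficients $M_{ij}$, and $M(z)=\tilde\Phi(k(z))/k(z)$.

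Parametrize the diagonal by $z_1=z_2=e^\theta$ with $\theta<0$. There $k$ and $\theta$ are related by $e^\theta=1-1/(L\tilde H(k))$. Let $(N_1,N_2)$ be a random pair that equals $(i,j)$ with probability proportional to $M_{ij}e^{(i+j)\theta}$. Put $N=N_1+N_2$ and $\bar n=\mathbb EN$. Since $M$ is not constant, $\bar n>0$.

By (6), for small $\varepsilon$ the value of $k$, and hence that of $M$, does not change when $z$ moves to $e^\theta(1+\varepsilon r,\ 1-\varepsilon(1-r))$. Therefore

$$\mathbb E\big[(1+\varepsilon r)^{N_1}(1-\varepsilon(1-r))^{N_2}\big]=1 .$$

Put $S=rN_1-(1-r)N_2=rN-N_2$. The first derivative at $\varepsilon=0$ gives $\mathbb ES=0$, that is, $r=\mathbb EN_2/\bar n$. The second derivative gives

$$\mathbb ES^2=r^2\,\mathbb EN_1+(1-r)^2\,\mathbb EN_2=r(1-r)\bar n\le\bar n/4.$$

In this exponential family, the $\theta$-derivative of an expectation is a covariance with $N$. Hence

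$$\frac{d\bar n}{d\theta}=\operatorname{Var}N,\qquad \frac{dr}{d\theta}=\frac{\operatorname{Cov}(N_2,N)-r\operatorname{Var}N}{\bar n}=-\frac{\operatorname{Cov}(S,N)}{\bar n}.$$

The Cauchy–Schwarz inequality now yields

$$\Big(\frac{dr}{d\theta}\Big)^2\le\frac14\,\frac{d\log\bar n}{d\theta}. \tag{7}$$

**Step 2: convergence of $r$.** Let $-1\le\theta<0$. Since $\sum c_{ij}<\infty$,

$$\bar n\,M(e^\theta,e^\theta)=\sum(i+j)(i+j-1)\,c_{ij}\,e^{(i+j-1)\theta}\le C\theta^{-2}.$$

Also $M(e^\theta,e^\theta)\ge M(0,0)>0$, and $\bar n$ is nondecreasing in $\theta$. So $\log\bar n$ increases by at most $C\log(2/|\theta|)$ on $[\theta,\theta/2]$.

By (7) and Cauchy–Schwarz, the total variation of $r$ on this interval is at most

$$C\sqrt{|\theta|\log(2/|\theta|)}\le C'|\theta|^{1/4}.$$

Summing over dyadic intervals shows that $r$ has a limit $\rho(y)$, and that

$$\frac{\tilde H(ky)}{\tilde H(k)}=\rho(y)+O\big(\tilde H(k)^{-1/4}\big)\qquad(k\to\infty). \tag{8}$$

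**Step 3: proof of (i).** The function $\rho$ is nondecreasing and multiplicative on $(0,1)$. By Lemma A.1, $\tilde H(k)\le\tilde\Phi(2k)=O(k^2)$, which forces $\rho(1/2)\ge1/4$. Hence $\rho(y)=y^p$ for some $p\in[0,2]$, and $\tilde H(k)=k^{p+o(1)}$. The integral in (4) is unbounded, so $p\ge1$.

For $y=1/2$ and $k=2^j$, the errors in (8) are therefore summable in $j$. So $2^{-jp}\tilde H(2^j)$ converges to some $A\in(0,\infty)$. The monotone functions $y\mapsto2^{-jp}\tilde H(2^jy)$ then converge pointwise to the continuous function $Ay^p$, and hence uniformly on $[1/2,1]$. This proves $\tilde H(k)\sim Ak^p$.

By (4) and $\tilde\Phi'=(\tilde H+\tilde\Phi)/k$,

$$\tilde\Phi'(k)\sim\frac{Ap}{p-1}\,k^{p-1}\quad\text{if }p>1,\qquad\tilde\Phi'(k)\sim A\log k\quad\text{if }p=1.$$

Apply (F3) to (3), with $U(v)=\Phi'(\sqrt{2v})$. It shows that $\Phi'(t)$ is asymptotic to a positive multiple of $t^{p-1}$ or of $\log t$, respectively. Integration gives (i).

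**Step 4: proof of (ii).** Suppose $L^*(\Phi)=\infty$. Fix $k>0$ and take $L>1/\tilde H(k)$. In the variable $k$, inequality (7) reads $r'(k)^2\le\frac14\theta'(k)(\log\bar n)'(k)$, where

$$\theta'=\frac{\tilde H'}{\tilde H\,(L\tilde H-1)},\qquad \bar n=\frac{(\log(\tilde\Phi/k))'}{\theta'}=(L\tilde H-1)\,\frac{\tilde H^2}{k\tilde\Phi\tilde H'}.$$

As $L\to\infty$, we have $\theta'(k)\to0$, while $(\log\bar n)'(k)$ stays bounded. The function $r$ does not depend on $L$, so $r'(k)=0$.

Thus $\tilde H(ky)=y^p\tilde H(k)$ for all $k$ and $y$, and $\tilde H(k)=Ak^p$. Convergence of (4) at $0$ gives $p>1$. By (3) and uniqueness of Laplace transforms, $\Phi$ is a multiple of $t^p$.

Conversely, the Orlicz norm of $ct^p$ is a multiple of the $L^p$ norm, so (F2) applies. ∎

### A.4 Proof for Theorem 4.1: the bound $L^*\ge1$

Fix $1<a<2$, and let $\Pi(du)=u^{-1-a}du/\Gamma(-a)$ on $(0,\infty)$. This is a positive measure, and

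$$\tau^a=\int(e^{-\tau u}-1+\tau u)\,\Pi(du)\qquad(\tau\ge0). \tag{9}$$

**Lemma A.3.** *Let $\psi_u:\mathbb R^n\to[0,1]$ be positive definite functions, measurable in $u$, with $\int(1-\psi_u(x))\,\Pi(du)<\infty$ for each $x$. Let $\tau(x)\ge0$ be the unique solution of*

$$\tau^a=\int(1-\psi_u(x))\,e^{-\tau u}\,\Pi(du).$$

*Then $\tau$ is negative definite.*

*Proof.* For $\varepsilon\ge0$ and fixed $x$, put

$$G_\varepsilon(\tau)=\int_\varepsilon^\infty\big(\psi_u(x)e^{-\tau u}-1+\tau u\big)\,\Pi(du).$$

This function is continuous, strictly increasing and unbounded, and $G_\varepsilon(0)\le0$. So it has a unique zero $\tau_\varepsilon(x)$. By (9), $\tau_0=\tau$. Since $G_\varepsilon\to G_0$ pointwise, $\tau_\varepsilon(x)\to\tau(x)$. It therefore suffices to treat $\varepsilon>0$.

Let $D=\int_\varepsilon^\infty u\,\Pi(du)$, which is finite because $a>1$. Start from $\tau^{(0)}=0$ and iterate

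$$\tau^{(j+1)}(x)=\frac1D\int_\varepsilon^\infty\big(1-\psi_u(x)\,e^{-u\tau^{(j)}(x)}\big)\,\Pi(du).$$

The iteration map is $\tau\mapsto\tau-G_\varepsilon(\tau)/D$. It is continuous, nonnegative and nondecreasing, and its only fixed point is $\tau_\varepsilon(x)$. Hence $\tau^{(j)}(x)\uparrow\tau_\varepsilon(x)$.

If $\tau^{(j)}$ is negative definite, then (F1) shows that $\tau^{(j+1)}$ is a constant minus a positive definite function. By induction every $\tau^{(j)}$ is negative definite, and so is the limit. ∎

**Step 1: an integral formula.** Let $\Phi=\Phi_{a,q}$, $p=aq$, and $H(t)=t\Phi'(t)-\Phi(t)$. Write $v=t^q$. Equation (2) says that $dH/dv=a(a-1)v(1+v)^{a-2}$, so

$$H(t)=1+((a-1)v-1)(1+v)^{a-1}. \tag{10}$$

Let $\phi(v)=(1+v)e^{-v}$. Then

$$H(t)=\int(1-\phi(ut^q))\,e^{-u}\,\Pi(du). \tag{11}$$

Indeed, both sides vanish at $v=0$, and the $v$-derivative of the right side is

$$v\int u^2e^{-(1+v)u}\,\Pi(du)=a(a-1)v(1+v)^{a-2}.$$

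The classical Bessel integral for $K_{3/2}$ gives

$$\phi(v)=\frac2{\sqrt\pi}\int_0^\infty \sqrt\xi\,e^{-\xi}\,e^{-v^2/(4\xi)}\,d\xi .$$

Since $2q\le2$, it follows from (F1) that $x\mapsto\phi(u|x|^q)$ is positive definite on $\mathbb R$.

Now let $\sum w_i\le1$, and put

$$\chi_u(x)=\Big(1-\sum_iw_i\Big)+\sum_iw_i\,\phi(u|x_i|^q).$$

This is a positive definite function on $\mathbb R^n$ with values in $(0,1]$. It is the only place where the bound on the total length is used. Rescaling $u$ in (11) gives

$$\sum_iw_iH(|x_i|/s)=s^{-p}\int(1-\chi_u(x))\,e^{-s^qu}\,\Pi(du). \tag{12}$$

We also have $s\Phi(t/s)=\int_s^\infty H(t/\xi)\,d\xi$. Substituting $s=1/k$ in the Orlicz norm and using Tonelli's theorem, we obtain

$$\|x\|_{\Phi,w}=\inf_{s>0}\Big[s+\int(1-\chi_u(x))\,g_u(s)\,\Pi(du)\Big],\qquad g_u(s)=\int_s^\infty\xi^{-p}e^{-\xi^qu}\,d\xi. \tag{13}$$

In terms of $\tau=s^q$,

$$g_u(s)=\tau^{-(p-1)/q}\int_1^\infty\xi^{-p}e^{-\tau\xi^qu}\,d\xi. \tag{14}$$

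Because $p\ge1$, this is a nonnegative mixture of the functions $e^{-c\tau}$ with $c\ge0$.

**Step 2: interpolation.** For $\delta>0$ and $0\le\lambda<1$, put

$$J_{\delta,\lambda}(s,x)=s+\int_\delta^\infty(1-\lambda\chi_u(x))\,g_u(s)\,\Pi(du),\qquad V_{\delta,\lambda}(x)=\inf_{s>0}J_{\delta,\lambda}(s,x).$$

The derivative

$$\partial_sJ_{\delta,\lambda}=1-s^{-p}\int_\delta^\infty(1-\lambda\chi_u(x))\,e^{-s^qu}\,\Pi(du)$$

increases from $-\infty$ to $1$, and $\partial_s^2J_{\delta,\lambda}>0$. So there is a unique minimizer $s_\lambda(x)>0$, and it is smooth in $\lambda$.

The number $\tau=s_\lambda(x)^q$ solves the equation of Lemma A.3, with $\psi_u=1$ for $u\le\delta$ and $\psi_u=\lambda\chi_u$ for $u>\delta$. Hence $s_\lambda^q$ is negative definite. By (14) and (F1), $x\mapsto g_u(s_\lambda(x))$ is positive definite.

Differentiating the minimum value in $\lambda$ gives

$$-\partial_\lambda V_{\delta,\lambda}(x)=\int_\delta^\infty\chi_u(x)\,g_u(s_\lambda(x))\,\Pi(du),$$

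and the right side is positive definite. Moreover, $V_{\delta,0}$ does not depend on $x$. Integrating in $\lambda$ shows that $V_{\delta,\lambda}$ is a constant minus a positive definite function. It is therefore negative definite.

**Step 3: limits.** As $\lambda\uparrow1$, the functions $J_{\delta,\lambda}$ decrease to $J_{\delta,1}$. So their infima converge to $V_{\delta,1}=\inf_s J_{\delta,1}$, which is thus negative definite.

As $\delta\downarrow0$, the convex functions $J_{\delta,1}(\cdot,x)$ converge to the bracket in (13), which equals $s+\sum w_is\Phi(|x_i|/s)$. For $x\ne0$ this tends to infinity at both ends, so (C) gives $V_{\delta,1}(x)\to\|x\|_{\Phi,w}$. For $x=0$ both sides vanish. Hence $\|\cdot\|_{\Phi,w}$ is negative definite. ∎

### A.5 Proof for Theorem 4.1: the bound $L^*\le1$

We first prove a general test. Suppose that $L^*(\Phi)>0$ and that $k\tilde H'(k)$ is strictly increasing. For $0<y<1$, put

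$$\ell(k)=\tilde H(ky)-\tilde H(ky/2),\qquad Q_y(k)=\tilde H(k)-\tilde H'(k)\,\frac{\ell(k)}{\ell'(k)}.$$

Then $\ell>0$ and $\ell'>0$, so $Q_y<\tilde H$.

**Lemma A.4.** *If $Q_y(k)\to-\infty$ as $k\to\infty$, then $Q_y(k)\le1/L^*(\Phi)$ for all $k>0$.*

*Proof.* Suppose not. Since $Q_y<\tilde H$ and $\tilde H(0+)=0$, the function $Q_y$ attains a global maximum $Q_*>1/L^*(\Phi)$ at some $k_*$.

Take $C\in(Q_*,\tilde H(k_*))$, and define $k_C<k_*$ by $\tilde H(k_C)=C$. The function $\zeta=(\tilde H-C)/\ell$ satisfies

$$\zeta'=\ell'\ell^{-2}(C-Q_y)>0,\qquad\zeta(k_C)=0.$$

Apply Lemma A.2 with $L=1/C$, $y_1=y$ and $y_2=y/2$. On the line $z_1=0$, equation (5) reads $z_2=\zeta(k)$. Hence $m_2\circ\zeta^{-1}$ has nonnegative Taylor coefficients at $0$.

This function is real analytic on $[0,\zeta(\infty))$. By (F4), its Taylor series converges and represents it on that whole interval. In particular it is convex there. So

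$$\zeta'/m_2'=k^2\ell'\ell^{-3}(C-Q_y)$$

is nonincreasing on $[k_C,\infty)$.

Let $C\downarrow Q_*$. Then $k^2\ell'\ell^{-3}(Q_*-Q_y)$ is nonincreasing on $[k_*,\infty)$ and vanishes at $k_*$. Thus $Q_y\ge Q_*$ on $[k_*,\infty)$, which contradicts $Q_y\to-\infty$. ∎

Now let $\Phi=\Phi_{a,q}$ and $\gamma=p-q\in(0,p)$. We have $\tilde H(k)=\mathbb EH(k|Z|)$. The function $tH'(t)=a(a-1)q\,v^2(1+v)^{a-2}$ is strictly increasing, and hence so is $k\tilde H'(k)$. Expanding (10) gives

$$H(t)=(a-1)t^p-a(2-a)t^\gamma+1+R(t),$$

where $R(t)$ and $tR'(t)$ are bounded on $(0,\infty)$ and tend to $0$ at infinity. By dominated convergence, there are $A,B>0$ such that

$$\tilde H(k)=Ak^p-Bk^\gamma+1+o(1),\qquad k\tilde H'(k)=pAk^p-\gamma Bk^\gamma+o(1).$$

Put $d_\beta=y^\beta(1-2^{-\beta})$, $\kappa(y)=d_\gamma/d_p$, and $D=\tilde H-\ell/d_p$. Then

$$D=B(\kappa-1)k^\gamma+1+o(1),\qquad kD'=\gamma B(\kappa-1)k^\gamma+o(1),\qquad\frac{\ell}{k\ell'}\to\frac1p.$$

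Since $Q_y=D-D'\ell/\ell'$ and $\gamma<p$, we conclude that

$$Q_y(k)\to-\infty\ \text{ if }\kappa(y)<1,\qquad Q_y(k)\to1\ \text{ if }\kappa(y)=1.$$

The function $\kappa(y)=y^{-q}(1-2^{-\gamma})/(1-2^{-p})$ is strictly decreasing, and it equals $1$ at some $y_*\in(0,1)$. For $y\in(y_*,1)$, Lemma A.4 gives $Q_y(k)\le1/L^*(\Phi)$ for every $k$. Let first $y\downarrow y_*$ and then $k\to\infty$. This gives $1\le1/L^*(\Phi)$. ∎

### A.6 Proofs for §5

**Corollary 5.1.** On a finite measure space, $N$-functions that are asymptotically proportional at infinity define the same set of functions. So Proposition 3.2 and Theorem 3.3 exclude every space outside the list. The listed spaces are realized by $t^2$ and by $\Phi_{a,q}/\omega(\mathbb G)$.

On $[0,1]$, an isometric embedding gives $L^*(\Phi)\ge1$, by restriction to simple functions. Theorem 3.3 then applies. Conversely, for $t^2$ and $\Phi_{a,q}$ the Orlicz norm is negative definite on simple functions. These are dense, because $\Phi(2t)=O(\Phi(t))$ at infinity. So (F2) gives the embedding. ∎

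**Proposition 5.2.** Suppose that $L^*(\Phi)>0$. Here $H(t)=t\Phi'(t)-\Phi(t)=t-\log(1+t)$, and $tH'(t)=t^2/(1+t)$ is strictly increasing. With $A=\mathbb E|Z|$, as $k\to\infty$,

$$\tilde H(k)=Ak-\log k+O(1),\qquad k\tilde H'(k)=Ak+O(1).$$

For fixed $y$, both $\ell(k)$ and $k\ell'(k)$ equal $Aky/2+O(1)$. Hence $Q_y(k)=-\log k+O(1)$. Lemma A.4 gives $Q_y(k)\le1/L^*(\Phi)$ for all $y$ and $k$.

Now fix $k$ and let $y\downarrow0$. Since $\tilde H(u)\sim u^2/2$ and $u\tilde H'(u)\sim u^2$ at $0$, we have $\ell/(k\ell')\to1/2$. Therefore

$$\tilde H(k)-\tfrac12k\tilde H'(k)\le1/L^*(\Phi)\qquad\text{for all }k.$$

The left side is asymptotic to $Ak/2$, which is a contradiction. ∎

**Proposition 5.3.** The function $H$ is (10) with $a=p$ and $q=1$. Its derivative $p(p-1)t(1+t)^{p-2}$ increases from $0$ to $\infty$, so $H$ is an $N$-function.

Let $\sum w_i\le1$. By (12), the Luxemburg norm $\inf\{s>0:\sum w_iH(|x_i|/s)\le1\}$ is the function $\tau(x)$ of Lemma A.3 with $\psi_u=\chi_u$. It is therefore negative definite. By uniform approximation, so is the Luxemburg norm of $H$ on bounded measurable functions on $[0,1]$.

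On a path, the monotone coupling is optimal for every increasing convex function of the distance. Hence $W_H(\mu,\nu)$ is the Luxemburg norm on $[0,1]$ of the difference of the two quantile functions, and it is negative definite. ∎
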